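# Stochastic three-term conjugate gradient method with random reshuffling for non-convex learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Ouyang et al. (2024) state a linear convergence theorem for a stochastic three-term conjugate gradient method under smoothness and the Polyak–Łojasiewicz (PL) condition. Like the optimal variance-reduced methods, theirs draws mini-batches independently. Training data are more often read in shuffled passes, and for that order the general bounds known to us are no better than full gradient descent: $O(m\kappa\log(1/\varepsilon))$ evaluations for $m$ samples and condition number $\kappa$. We keep the three-term direction, change the gradient estimate and the line search, and prove linear convergence under independent sampling, random reshuffling and arbitrary fixed orders. Under random reshuffling in dimension $d$, the complexity is
$$O\big((m+\min\{m^{2/3},\,d^{1/4}m^{1/2}\}\,\kappa)\log(1/\varepsilon)\big).$$
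For losses of a linear predictor, $d$ can be replaced by 1. We also prove that the error bound behind this rate is sharp, in both $m$ and $d$, for all gradient estimators that visit each sample once per pass.

**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Random reshuffling · Linear convergence

## 1 Introduction

Fitting a model to $m$ samples usually leads to the problem
$$\min_{\omega\in\mathbb R^d}F(\omega)=\frac1m\sum_{i=1}^mF_i(\omega),\tag{1.1}$$
where the losses $F_i$ may be non-convex. Suppose that each $F_i$ is $L$-smooth and that $F$ satisfies the PL condition with constant $\mu$. Write $\kappa=L/\mu$, $F_*=\inf F$ and $\Delta=F(\omega_0)-F_*>0$. Full gradient descent reaches error $\varepsilon$ in $O(\kappa\log(\Delta/\varepsilon))$ passes over the data (Karimi et al. 2016).

Variance reduction is much faster when samples are drawn independently. SVRG and SAGA need $O((m+m^{2/3}\kappa)\log(\Delta/\varepsilon))$ component evaluations (Reddi et al. 2016). PAGE needs $O((m+\sqrt m\,\kappa)\log(\Delta/\varepsilon))$ (Li et al. 2021). Following Bai et al. (2024), Peng et al. (2026) proved that the latter bound is optimal for randomized algorithms when $\kappa\ge\sqrt m$. They also found the exact logarithmic improvement available for smaller $\kappa$.

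In practice one often uses *random reshuffling*, in which each pass visits every sample once, in a new random order. The next mini-batch is then biased, because it avoids the samples that produced the current iterate. Variance reduction in this setting has been studied by Ying et al. (2020), Huang et al. (2021), Malinovsky et al. (2023) and Medyakov et al. (2025). Their general linear rates require order $\kappa\log(\Delta/\varepsilon)$ passes or more. The non-convex bounds in the last two papers require order $L\Delta/\varepsilon^2$ passes to reach gradient norm $\varepsilon$. These are the bounds of full gradient descent. Shamir (2016) obtained a faster rate without replacement for regularized least squares.

We show that reshuffling permits a polynomial speed-up over gradient descent on every smooth PL sum.

### 1.1 Conjugate gradient method

A nonlinear conjugate gradient direction adds a multiple of the previous direction to the negative gradient. Three-term methods (Zhang et al. 2007) add a further term, which guarantees descent for every choice of step size. Stochastic conjugate gradient methods with variance reduction include CGVR (Jin et al. 2018) and SCGA (Kou and Yang 2022), both analysed under strong convexity.

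The method SATCG of Ouyang et al. (2024) is aimed at the PL setting. Given gradient estimates $G_s$ and their differences $Y_s=G_s-G_{s-1}$, it uses $P_0=-G_0$ and
$$P_s=-G_s+\frac{(G_s^TY_s)P_{s-1}-(G_s^TP_{s-1})Y_s}{\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+\|G_{s-1}\|^2}.\tag{1.2}$$
Here $\mu_1>0$ and $\mu_2\ge0$, and we read the fraction as zero when its denominator vanishes. Their Theorem 3.3 asserts linear convergence in expectation. It assumes independent mini-batches, a unique minimizer, and an inequality linking the step size, the PL constant and the algorithm's parameters.

## 2 Inspiration and algorithm

We retain (1.2) and replace the other two parts of SATCG.

The line search has to be replaced. Condition (2.10) of Ouyang et al. requires $G^TP+\sigma_1\|P\|^2\le-\sigma_2\|G\|^2$, with $\sigma_1+\sigma_2>1$. Direction (1.2) satisfies $G^TP=-\|G\|^2$ and hence $\|P\|\ge\|G\|$. For $\sigma_1\ge0$, the condition can therefore hold only when $G=0$. We instead apply one Armijo test to a whole block of steps, and double or halve the step length according to the outcome. This follows the probabilistic line searches of Cartis and Scheinberg (2018).

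For the gradient we use the SARAH recursion (Nguyen et al. 2017),
$$G_s=G_{s-1}+\frac1T\sum_{i\in C_s}\big(\nabla F_i(x_s)-\nabla F_i(x_{s-1})\big),\qquad |C_s|=T,\tag{2.1}$$
with steps of fixed length as in SPIDER (Fang et al. 2018). Its bias under reshuffling grows with the number of samples already used, so we move only during an initial part of a pass. The closest precedent is Shamir (2016), who also uses a limited part of a permutation and studies sampling bias through uniform convergence.

We consider three sampling schemes.

- **(I) Independent.** Each $C_s$ is a fresh uniform subset of size $T$.
- **(R) Reshuffled.** Each pass follows a fresh uniform permutation, and $C_1,C_2,\dots$ are its consecutive blocks.
- **(A) Arbitrary.** As in (R), but the permutations are arbitrary and fixed in advance. This includes the cyclic order.

**Algorithm 1 (RSTCG)**

Choose $\omega_0$, $R_0>0$ and an integer $1\le T\le\sqrt m$. Put $\eta=\mu_1/(16(\mu_1+2))$. Compute $F(\omega_0)$ and $\nabla F(\omega_0)$ in one pass. For epochs $n=0,1,\dots$:

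1. Set $x_0=\omega_n$, $G_0=\nabla F(\omega_n)$, $P_0=-G_0$ and $r=R_n/T$. Independently draw $J$ uniformly from $\{0,\dots,T-1\}$.
2. *Moving pass.* For $s=0,\dots,T-1$: if $s\ge1$, compute $G_s$ by (2.1) and $P_s$ by (1.2); then set $x_{s+1}=x_s+rP_s/\|P_s\|$, or $x_{s+1}=x_s$ if $P_s=0$. The rest of this pass is unused.
3. *Checking pass.* Compute $F$ and $\nabla F$ at $z_n=x_J$ and at $x_T$.
4. Call the epoch *successful* if
$$F(x_T)\le F(\omega_n)-\eta R_n\|\nabla F(z_n)\|.\tag{2.2}$$
Set $R_{n+1}=2R_n$ in that case, and $R_{n+1}=R_n/2$ otherwise.
5. Let $\omega_{n+1}$ be a point of $\{\omega_n,z_n,x_T\}$ with the smallest value of $F$.

A sample is visited at most once per pass under (R) and (A), and is evaluated at no more than two points per visit. We charge every pass in full. Thus $K$ epochs cost $2K+1$ passes and at most $(4K+1)m$ evaluations of a component and its gradient. Only a constant number of vectors is stored.

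Section 3 contains the analysis, and Section 4 applies it to two learning models.

### 2.1 Contribution

◇ We prove linear convergence under all three schemes, in expectation and with high probability. The minimizer need not be unique, and the algorithm uses neither $L$ nor $\mu$. The rates under (I) and (A) are the known rates of PAGE and of gradient descent.

◇ Our main result concerns (R), where the factor $m\kappa$ falls to $m+m^{2/3}\kappa$ in every dimension. It falls to $m+\sqrt m\,\kappa$ in fixed dimension, and for linear predictors in any dimension. To our knowledge, these are the first linear rates for reshuffled non-convex sums that improve polynomially on gradient descent.

◇ We determine, up to constants, how accurately a gradient can be tracked along an adaptive path within one pass.

## 3 Features and convergence of RSTCG

**Assumption 3.1** Every $\nabla F_i$ is $L$-Lipschitz, and $F_*>-\infty$.

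**Assumption 3.2** For some $\mu>0$ and all $\omega$, we have $\|\nabla F(\omega)\|^2\ge2\mu(F(\omega)-F_*)$.

These are the assumptions of Ouyang et al., whose constant is $\Omega=1/(4\mu)$. Assumption 3.1 is in force throughout.

We say that the sum has *rank at most $k$* if
$$F_i(\omega)=\varphi_i(A_i\omega)+\psi(\omega),$$
where $A_i\in\mathbb R^{k\times d}$ has operator norm at most 1, $\nabla\varphi_i$ is $L$-Lipschitz, and $\psi$ is a common differentiable term. This is no restriction, since $k=d$ is always allowed. Fix such a $k\ge1$ and define
$$N=\begin{cases}m^{1/2}&\text{under (I)},\\ \max\{m^{1/3},\,m^{1/2}k^{-1/4}\}&\text{under (R)},\\ 1&\text{under (A)}.\end{cases}\tag{3.1}$$
Under (I) and (R) take $T=\max\{1,\lfloor N/2\rfloor\}$. Under (A) any $T$ allowed by Algorithm 1 may be used. In all cases $T\ge N/4$.

The first result is Theorem 3.1 of Ouyang et al. It is all that we use about the direction, so the gain in complexity does not come from conjugacy.

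**Theorem 3.1** *Direction (1.2) satisfies $G_s^TP_s=-\|G_s\|^2$ and $\|P_s\|\le(1+2/\mu_1)\|G_s\|$.*

*Proof* The numerator in (1.2) is orthogonal to $G_s$ and has norm at most $2\|G_s\|\|Y_s\|\|P_{s-1}\|$. The denominator is at least $\mu_1\|Y_s\|\|P_{s-1}\|$. ∎

For the next two lemmas, fix $w\in\mathbb R^d$ and $R>0$, and put
$$h_i(x)=\nabla F_i(x)-\nabla F_i(w)-\big(\nabla F(x)-\nabla F(w)\big).$$
Each $h_i$ is $2L$-Lipschitz and vanishes at $w$. Since centring does not increase a second moment,
$$\sum_{i=1}^mh_i(x)=0,\qquad\sum_{i=1}^m\|h_i(x)-h_i(y)\|^2\le mL^2\|x-y\|^2.\tag{3.2}$$

The following uniform bound uses standard symmetrization. Related bounds for independent samples appear in Foster et al. (2018).

**Lemma 3.1** *If $U$ is a uniform subset of $\{1,\dots,m\}$ of size $u\le m/2$, then*
$$\mathbb E\sup_{\|x-w\|\le R}\Big\|\sum_{i\in U}h_i(x)\Big\|\le LR\min\{2u,\,8\sqrt{uk}\}.$$

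*Proof* The first bound follows from $\|h_i(x)\|\le2LR$.

For the second, draw distinct indices $i_1,\dots,i_u,i_1',\dots,i_u'$ uniformly and let $U=\{i_1,\dots,i_u\}$. By (3.2),
$$\mathbb E\Big[\sum_j\big(h_{i_j}(x)-h_{i_j'}(x)\big)\,\Big|\,U\Big]=\frac m{m-u}\sum_{i\in U}h_i(x).$$
By Jensen's inequality, it suffices to bound $\mathbb E\sup_x\|\sum_j(h_{i_j}(x)-h_{i_j'}(x))\|$.

Put $f_i(x)=\nabla\varphi_i(A_ix)-\nabla\varphi_i(A_iw)$, so that $h_i-h_{i'}=A_i^Tf_i-A_{i'}^Tf_{i'}$. Swapping $i_j$ with $i_j'$ preserves the joint law, so we may multiply the $u$ differences by independent random signs. We then split the sum in two and replace the signs by standard Gaussians $g_i$, at a cost of a factor $\sqrt{\pi/2}$. This gives the upper bound
$$\sqrt{2\pi}\,\max_{|V|=u}\mathbb E\sup_{\|x-w\|\le R,\ \|v\|\le1}X_{x,v},\qquad X_{x,v}=\sum_{i\in V}g_i\langle f_i(x),A_iv\rangle.$$

Since $\|f_i(x)\|\le LR$ and $\|A_iv\|\le1$,
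$$\mathbb E(X_{x,v}-X_{x',v'})^2\le2L^2\sum_{i\in V}\big(\|A_i(x-x')\|^2+R^2\|A_i(v-v')\|^2\big).$$
The right side is the increment variance of
$$X'_{x,v}=\sqrt2L\sum_{i\in V}\big(\langle\zeta_i,A_i(x-w)\rangle+R\langle\zeta_i',A_iv\rangle\big),$$
where $\zeta_i,\zeta_i'$ are independent standard Gaussian vectors in $\mathbb R^k$.

The Sudakov–Fernique inequality says that, of two centred Gaussian processes, the one with smaller increment variances has the smaller expected supremum (Vershynin 2018, Theorem 7.2.11). Hence
$$\mathbb E\sup X\le\mathbb E\sup X'=2\sqrt2LR\;\mathbb E\Big\|\sum_{i\in V}A_i^T\zeta_i\Big\|\le2\sqrt2LR\sqrt{uk}.$$
The claim follows because $4\sqrt\pi<8$. ∎

The next lemma is the main step. Bounding the bias of each mini-batch separately would apply Lemma 3.1 once per step and lose a factor $T$. We reweight the errors so that the biases telescope.

**Lemma 3.2** *Let $r=R/T$, $x_0=w$ and $G_0=\nabla F(w)$. Suppose that each $x_s$ is determined by $C_1,\dots,C_{s-1}$ and that $\|x_s-x_{s-1}\|\le r$. Then the error $e_s=G_s-\nabla F(x_s)$ of (2.1) satisfies*
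$$\mathbb E\|e_s\|\le72LR/N\qquad(0\le s<T).$$

*Proof* Since $e_0=0$, we may assume $T\ge2$. Write
$$D_{t,i}=h_i(x_t)-h_i(x_{t-1}),\qquad\xi_t=\frac1T\sum_{i\in C_t}D_{t,i},\qquad e_s=\sum_{t=1}^s\xi_t.$$
We use the variance bound for a uniform $T$-subset $C$ of a finite set $V$:
$$\mathbb E\Big\|\sum_{i\in C}v_i-\mathbb E\sum_{i\in C}v_i\Big\|^2\le\frac T{|V|}\sum_{i\in V}\|v_i\|^2.\tag{3.3}$$

Under (A), we have $\|e_s\|\le2Lsr\le2LR$. Under (I), the $\xi_t$ are martingale differences, and (3.2)–(3.3) give $\mathbb E\|e_s\|^2\le L^2r^2$. This suffices because $r\le4R/N$.

Now consider (R), where $T^2\le m/4$. Put $U_t=C_1\cup\dots\cup C_t$ and $m_t=m-tT\ge m/2$. Let $\mathbb E_t$ denote expectation given $C_1,\dots,C_{t-1}$. Define
$$Z=\max_{t<T}\mathbb E\sup_{\|x-w\|\le R}\Big\|\sum_{i\in U_t}h_i(x)\Big\|.$$
Lemma 3.1, (3.1) and $T\le N/2$ give
$$\frac Zm\le Lr\,\frac{\min\{2T^3,\,8T^2\sqrt k\}}m\le2Lr.\tag{3.4}$$

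*Reweighting.* Let $\lambda_t=m/m_{t-1}$, an increasing sequence in $[1,2]$, and let $\tilde e_s=\sum_{t\le s}\xi_t/\lambda_t$. Summation by parts gives
$$e_s=\lambda_s\tilde e_s-\sum_{t<s}(\lambda_{t+1}-\lambda_t)\tilde e_t.$$
Therefore
$$\mathbb E\|e_s\|\le3\max_{t\le s}\mathbb E\|\tilde e_t\|.\tag{3.5}$$

*Telescoping the bias.* Given the past, $C_t$ is a uniform subset of the complement of $U_{t-1}$. Since $\sum_iD_{t,i}=0$,
$$\mathbb E_t[\xi_t/\lambda_t]=-\frac1m\sum_{i\in U_{t-1}}D_{t,i}.$$
For $i\in C_j$, the terms $D_{t,i}$ with $j<t\le s$ add up to $h_i(x_s)-h_i(x_j)$. Consequently
$$\tilde e_s=M_s-\frac1m\sum_{i\in U_{s-1}}h_i(x_s)+\frac1m\sum_{j=1}^{s-1}V_j,\tag{3.6}$$
where
$$M_s=\sum_{t\le s}\frac{\xi_t-\mathbb E_t\xi_t}{\lambda_t},\qquad V_j=\sum_{i\in C_j}h_i(x_j).$$

*Bounding the three terms.* By (3.2)–(3.3), each increment of the martingale $M_s$ has second moment at most
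$$\frac{m_{t-1}^2}{m^2}\cdot\frac{mL^2r^2}{Tm_{t-1}}\le\frac{L^2r^2}T.$$
Thus $\mathbb E\|M_s\|\le Lr$. The second term of (3.6) has expected norm at most $Z/m$.

For the third term,
$$\mathbb E_jV_j=-\frac T{m_{j-1}}\sum_{i\in U_{j-1}}h_i(x_j),\qquad\mathbb E\|V_j-\mathbb E_jV_j\|^2\le2TL^2R^2.$$
The conditional means have total expected norm at most $2T^2Z/m\le Z$. The centred parts are martingale differences, so their sum has expected norm at most $\sqrt2\,TLR$.

Combining these estimates with (3.4),
$$\mathbb E\|\tilde e_s\|\le Lr+\frac{2Z}m+\frac{\sqrt2\,T^2}mLr\le6Lr.$$
By (3.5), $\mathbb E\|e_s\|\le18Lr\le72LR/N$. ∎

We turn to the line search. Put $H=146L/N$.

**Lemma 3.3** *Each epoch has an event of conditional probability at least $3/4$, given the earlier epochs, on which*
$$R_n\le\frac{\eta\|\nabla F(z_n)\|}{8H}\quad\Longrightarrow\quad\text{the epoch is successful.}$$

*Proof* Put $c=16\eta=(1+2/\mu_1)^{-1}<1$. Theorem 3.1 gives $G_s^T(x_{s+1}-x_s)\le-cr\|G_s\|$. By smoothness,
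$$F(x_{s+1})\le F(x_s)-cr\|\nabla F(x_s)\|+2r\|e_s\|+Lr^2/2.$$
Summing over $s$ gives $F(x_T)\le F(\omega_n)-R_n(c\Gamma-\Theta)$, where
$$\Gamma=\frac1T\sum_{s<T}\|\nabla F(x_s)\|,\qquad\Theta=\frac2T\sum_{s<T}\|e_s\|+\frac{Lr}2.$$

By Lemma 3.2, the conditional mean of $\Theta$ is at most $HR_n$. Given the path, the mean of $\|\nabla F(z_n)\|$ is $\Gamma$. By Markov's inequality, the event
$$\Theta\le8HR_n\quad\text{and}\quad\|\nabla F(z_n)\|\le8\Gamma$$
has conditional probability at least $3/4$. On this event, the stated bound on $R_n$ gives $c\Gamma-\Theta\ge(2\eta-\eta)\|\nabla F(z_n)\|$, which implies (2.2). ∎

Call an epoch *good* if this event occurs. Let $b_K$ be the number of epochs among the first $K$ that are not good. The Azuma–Hoeffding inequality gives
$$\mathbb P(b_K>3K/8)\le e^{-K/32}.\tag{3.7}$$
The cost of a poor initial length $R_0$ is measured by
$$\ell(\gamma)=\Big|\log_2\frac{16HR_0}{\eta\gamma}\Big|.$$

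**Lemma 3.4** *Fix a run of the algorithm. Let $\gamma_0\ge\dots\ge\gamma_K>0$ satisfy $\|\nabla F(z_n)\|\ge\gamma_{n+1}$ for $n<K$. Let $W$ be the number of $n<K$ with*
$$F(\omega_n)-F(\omega_{n+1})\ge\frac{\eta^2\gamma_{n+1}^2}{32H}.$$
*Then $K\le2W+2b_K+\ell(\gamma_0)+\log_2(\gamma_0/\gamma_K)$.*

*Proof* Put
$$\rho_n=\frac{\eta\gamma_n}{8H},\qquad\Phi_n=\Big|\log_2\frac{2R_n}{\rho_n}\Big|,\qquad y_n=\log_2\frac{2R_n}{\rho_{n+1}}.$$
Then $|y_n|\le\Phi_n+\log_2(\gamma_n/\gamma_{n+1})$. Also $\Phi_{n+1}=|y_n+1|$ after a success, and $\Phi_{n+1}=|y_n-1|$ after a failure.

Consider a good epoch that is not counted in $W$. If it succeeds, then (2.2) forces $R_n<\rho_{n+1}/4$, so $y_n<-1$. If it fails, then Lemma 3.3 forces $R_n>\rho_{n+1}$, so $y_n>1$. In both cases $\Phi_{n+1}=|y_n|-1$.

At most $W+b_K$ epochs remain, and each satisfies $\Phi_{n+1}\le|y_n|+1$. Summing,
$$0\le\Phi_K\le\Phi_0+\log_2(\gamma_0/\gamma_K)-K+2(W+b_K).$$
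Since $\Phi_0=\ell(\gamma_0)$, the claim follows. ∎

**Theorem 3.2 (Linear convergence)** *Let Assumptions 3.1 and 3.2 hold, and use any of the schemes (I), (R), (A). Put*
$$Q=3+\frac{4672}{\eta^2}\cdot\frac\kappa N,\qquad\ell_0=\ell\big(\sqrt{2\mu\Delta}\big).$$
*For every $R_0>0$ and $K\ge0$,*
$$\mathbb E[F(\omega_K)-F_*]\le\Delta\exp\Big(-\frac{K-4\ell_0}{4Q}\Big).\tag{3.8}$$
*The same bound holds for $F(\omega_K)-F_*$ itself with probability at least $1-e^{-K/32}$.*

*In particular, under random reshuffling, expected error $\varepsilon\le\Delta/2$ is reached with*
$$O\Big(\big(m+\min\{m^{2/3},\,k^{1/4}m^{1/2}\}\,\kappa\big)\log\frac\Delta\varepsilon+m\ell_0\Big)\tag{3.9}$$
*component evaluations. The hidden constant depends only on $\mu_1$, and $\ell_0$ does not depend on $\varepsilon$.*

*Proof* Let $\delta_n=F(\omega_n)-F_*$, which is non-increasing. Consider a run with $\delta_K>0$ and set $\gamma_n=\sqrt{2\mu\delta_n}$. Since $F(z_n)\ge F(\omega_{n+1})$, Assumption 3.2 gives $\|\nabla F(z_n)\|\ge\gamma_{n+1}$. So Lemma 3.4 applies.

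Each epoch counted in $W$ satisfies $\delta_n\ge(1+q)\delta_{n+1}$, where $q=\eta^2\mu/(16H)$. Hence
$$W\le\frac{\ln(\Delta/\delta_K)}{\ln(1+q)}\le\Big(1+\frac1q\Big)\ln\frac\Delta{\delta_K}.$$
Moreover $\log_2(\gamma_0/\gamma_K)\le\ln(\Delta/\delta_K)$ and $Q=3+2/q$. Lemma 3.4 therefore yields
$$\delta_K\le\Delta\exp\Big(-\frac{K-2b_K-\ell_0}Q\Big).\tag{3.10}$$
This also holds when $\delta_K=0$. The high-probability statement follows from (3.7).

Since $Q\ge3$, we have $e^{2/Q}-1\le3/Q$. Conditioning on one epoch at a time gives
$$\mathbb E\,e^{2b_K/Q}\le\Big(1+\frac{e^{2/Q}-1}4\Big)^K\le e^{3K/(4Q)}.$$
Taking expectations in (3.10) proves (3.8). For (3.9), take $K=\lceil4\ell_0+4Q\ln(\Delta/\varepsilon)\rceil$ and use (3.1). ∎

**Corollary 3.1** *Suppose only Assumption 3.1, and let*
$$K>\frac{256H\Delta}{\eta^2\varepsilon^2}+4\ell(\varepsilon).$$
*Then $\min_{n<K}\|\nabla F(z_n)\|\le\varepsilon$ with probability at least $1-e^{-K/32}$. Under (R), the leading term of the cost is $O(\min\{m^{2/3},k^{1/4}m^{1/2}\}L\Delta/\varepsilon^2)$.*

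*Proof* Suppose that all these gradient norms exceed $\varepsilon$, and apply Lemma 3.4 with $\gamma_n\equiv\varepsilon$. The total decrease is at most $\Delta$, so $W\le32H\Delta/(\eta^2\varepsilon^2)$. The condition on $K$ then forces $b_K>3K/8$, and (3.7) applies. ∎

**Remark 3.1** Suppose that the components are only mean-square smooth:
$$\frac1m\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2\le L^2\|x-y\|^2.$$
Then $F$ is still $L$-smooth and (3.2) still holds. The Cauchy–Schwarz inequality gives $Z\le T\sqrt m\,LR$, so (3.4) holds with $N=m^{1/4}$. The rest of the proof under (R) is unchanged, and (3.9) holds with $m^{3/4}$ in place of the minimum.

Finally, we show that no estimator improves on Lemma 3.2. Two segments of a path are enough for this. A *single-pass estimator* is any randomized procedure of the following form.

1. It knows all component values and gradients at a point $p_0$, and is given a point $p_1$.
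2. It visits components in any adaptive order and may evaluate them, with their gradients, anywhere on $[p_0,p_1]$. It then outputs $\hat G_1$. Let $U$ be the set visited.
3. It is given a point $p_2$ and complete knowledge of the components outside $U$. It outputs $\hat G_2$.

As in Lemma 3.2, the point $p_2$ may depend on the sum and on the samples already visited. The construction below selects one of exponentially many separated points to fit the sample, an idea used by Feldman (2016).

**Theorem 3.3 (Sharpness of the error bound)** *There is an absolute constant $c_*>0$ with the following property. Let $m\ge4096$, $k\ge1$, $L,R>0$ and $N=\max\{m^{1/3},m^{1/2}k^{-1/4}\}$. There are a random sum on $\mathbb R^k$ satisfying Assumptions 3.1 and 3.2, points $p_0,p_1$, and a rule for $p_2$ with $\|p_1-p_0\|+\|p_2-p_1\|\le R$, such that every single-pass estimator has*
$$\max_{j=1,2}\mathbb E\|\hat G_j-\nabla F(p_j)\|\ge c_*LR/N.$$

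*Proof* By scaling, we may take $L=3$ and $R=4$.

*The sum.* Fix a unit vector $v$ and a smooth function $\varrho$ with $\varrho(0)=1$ that vanishes on $[1/16,\infty)$. Put
$$\chi(x)=c_0\langle v,x\rangle\varrho(\|x\|^2),$$
where the absolute constant $c_0>0$ is small enough that $\|\nabla^2\chi\|\le1$.

Let $y_0=v$, and let $y_1,\dots,y_M$ be a maximal $\frac12$-separated subset of the unit ball centred at $3v$. Comparing volumes gives $M\ge2^k$. For signs $\sigma_{ij}\in\{-1,1\}$, define
$$F_i(x)=\|x\|^2+\sum_{j=0}^M\sigma_{ij}\chi(x-y_j).$$
The supports of the bumps have disjoint interiors, so $I\preceq\nabla^2F_i\preceq3I$. Both assumptions therefore hold. Moreover,
$$\nabla F(y_j)=2y_j+c_0\bar\sigma_jv,\qquad\bar\sigma_j=\frac1m\sum_i\sigma_{ij}.$$

Put $\beta=8/N\le1/2$ and draw a uniform sign $\vartheta$. Given $\vartheta$, let the $\sigma_{i0}$ be independent with mean $\vartheta\beta$. Let all other signs be independent and uniform.

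Take $p_0=0$ and $p_1=y_0$. The data at $p_0$ reveal no sign, and a visit to component $i$ on $[p_0,p_1]$ reveals only $\sigma_{i0}$. Take $p_2=y_{j^*}$, where $j^*$ is the first index $j\ge1$ that maximizes $|S_j|$, with $S_j=\sum_{i\in U}\sigma_{ij}$. The path has length at most 4.

Put $u_0=\lfloor1/(24\beta^2)\rfloor$ and $\mathcal A=\{|U|\le u_0\}$.

*Case 1: $\mathbb P(\mathcal A)\ge1/2$.* Let $g=\langle\hat G_1-2y_0,v\rangle/c_0$. The event $\mathcal A$, and the value of $g$ on it, depend only on the estimator's random seed and the first $u_0$ signs read. Let $\mathbb P_\pm$ be the laws of these data given $\vartheta=\pm1$.

Each sign contributes relative entropy $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. By Pinsker's inequality, the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/4$. Since $|g-\beta|+|g+\beta|\ge2\beta$,
$$\mathbb E|g-\vartheta\beta|\ge\beta\int_{\mathcal A}\min\{d\mathbb P_+,d\mathbb P_-\}\ge\beta\Big(\mathbb P(\mathcal A)-\frac14\Big)\ge\frac2N.$$
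Also $\mathbb E|\bar\sigma_0-\vartheta\beta|\le m^{-1/2}\le1/N$. The expected error at $p_1$ is therefore at least $c_0/N$.

*Case 2: $\mathbb P(\mathcal A)<1/2$.* Condition on the first stage and put $u=|U|$. Reverse all signs $\sigma_{ij}$ with $i\in U$ and $j\ge1$. This preserves the joint law, the index $j^*$ and everything the estimator sees, but it reverses $S_{j^*}$. By the triangle inequality, the conditional expected error at $p_2$ is at least
$$\frac{c_0}m\,\mathbb E\max_{j\ge1}|S_j|.\tag{3.11}$$

Work on $\mathcal A^c$ and let $l=\min\{u,k\}$. Split $U$ into $l$ blocks, each of size at least $u/(2l)$. For each $j$, the signs of the block sums are uniform and independent of their magnitudes, if zeros are given random signs. With probability at least $1-(1-2^{-l})^M\ge1-e^{-1}$, some $j$ has all $l$ signs positive.

A sum of $t$ uniform signs has expected absolute value at least $\sqrt{t/3}$, by comparing its second and fourth moments. Using the first $j$ whose signs are all positive, we get
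$$\mathbb E\max_j|S_j|\ge(1-e^{-1})\,l\sqrt{u/(6l)}\ge\tfrac14\sqrt{ul}.$$

On $\mathcal A^c$ we have $u>N^2/1536$. Since $N^3\ge m$ and $N^2\sqrt k\ge m$,
$$\sqrt{ul}\ge\frac{N\min\{N,\sqrt k\}}{1536}\ge\frac m{1536N}.$$
By (3.11), the expected error at $p_2$ is at least $c_0/(12288N)$. ∎

In high dimension, the best tracking error is thus of order $LRm^{-1/3}$ without replacement, whereas independent sampling achieves $O(LRm^{-1/2})$. Theorem 3.3 concerns gradient estimation along adaptive paths. It is not a lower bound for all optimization algorithms.

## 4 Applications of the algorithm in machine learning models

We apply the results to the two classification models considered by Ouyang et al. The comparison is theoretical, and we report no experiments. Let $a_i\ne0$ be the feature vectors, $b_i\in\{-1,1\}$ the labels, $a=\max_i\|a_i\|$, and $\sigma\ge0$ the regularization weight.

**Model 1 (non-convex SVM)**
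$$F_i(\omega)=1-\tanh(b_ia_i^T\omega)+\sigma\|\omega\|^2.$$
Since $|\tanh''|\le1$, we may take $L=a^2+2\sigma$.

**Model 2 (sigmoid loss)**
$$F_i(\omega)=\frac1{1+\exp(b_ia_i^T\omega)}+\frac\sigma2\|\omega\|^2.$$
The second derivative of the sigmoid is less than $1/10$ in absolute value, so we may take $L=a^2/10+\sigma$.

Both models have rank 1, with $A_i=a_i^T/\|a_i\|$, and $\omega_0=0$ gives $\Delta\le1$. By Corollary 3.1, reshuffled RSTCG finds a point of gradient norm at most $\varepsilon$, with any fixed confidence, in
$$O\Big(1+\ell(\varepsilon)+\frac L{\sqrt m\,\varepsilon^2}\Big)$$
passes, whatever the number of features. The PL condition need not hold for every data set. When it does, Theorem 3.2 applies with $N=\sqrt m$.

**Algorithm comparison** Table 1 lists the linear rates.

**Table 1** Number of passes, up to constants, the factor $\log(\Delta/\varepsilon)$ and the additive term $\ell_0$

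| Method | Sampling | Passes |
|---|---|---|
| Gradient descent | any order | $\kappa$ |
| SVRG, SAGA | independent | $1+\kappa/m^{1/3}$ |
| PAGE | independent | $1+\kappa/m^{1/2}$ |
| Earlier shuffled variance reduction | reshuffled | $\kappa$ or more |
| RSTCG, any dimension | reshuffled | $1+\kappa/m^{1/3}$ |
| RSTCG, rank or dimension $k$ | reshuffled | $1+k^{1/4}\kappa/m^{1/2}$ |

## 5 Conclusion

With a recursive gradient estimate and one Armijo test per epoch, the three-term direction converges linearly under smoothness and the PL condition alone, without independent mini-batches. Under random reshuffling, the term proportional to $\kappa$ improves on gradient descent by a factor of at least $m^{1/3}$. For bounded rank the factor is $m^{1/2}$, as for PAGE with independent sampling.

The underlying error bound is sharp, but we have not determined the complexity of reshuffled optimization over all algorithms. In unrestricted dimension and for $\kappa\ge\sqrt m$, the coefficient of $\kappa\log(\Delta/\varepsilon)$ lies between order $m^{1/2}$, by Peng et al. (2026), and order $m^{2/3}$, by Theorem 3.2.
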